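\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ca}{\mathcal A}
\newcommand{\vp}{\varphi}
\newcommand{\der}{\delta}
\newcommand{\dd}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\sx}{\mathsf x}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The large-dimension limit by interpolation]{Integrals against the Hermitian fractional Brownian motion: the large-dimension limit by interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Hermitian fractional Brownian motion; non-commutative fractional Brownian motion; stochastic integration; polynomial interpolation}

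\subjclass[2020]{15B52, 60G22, 60H05, 46L53}

\begin{abstract}
Let $X^{(d)}$ be the $(d\times d)$ Hermitian fractional Brownian motion of Hurst index $H$, and let $P,Q$ be polynomials. Deya proved that, for $H\geq\frac12$, the mean tracial moments of $\int_0^1P(X^{(d)}_u)\,\dd X^{(d)}_u\,Q(X^{(d)}_u)$ converge, as $d\to\infty$, to the moments of the corresponding integral against the non-commutative fractional Brownian motion.

\smallskip

We give a short proof, which treats the Young, It\^o and Stratonovich integrals together and requires no estimate uniform in $d$. Lagrange interpolation shows that each moment is a polynomial in $d^{-2}$ whose constant term is the desired limit.

\smallskip

Combined with known approximation results, the argument extends to $H\in(\frac14,\frac12)$, the integrals being then limits along dyadic piecewise linear approximations. For $H\in(\frac13,\frac12)$, this proves a conjecture of Deya.
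\end{abstract}

\maketitle

\section{Introduction}

This note concerns the behaviour in large dimension of integrals driven by the \emph{Hermitian fractional Brownian motion} (HfBm). Fix $H\in(0,1)$, and let $x(i,j)$, $\tilde x(i,j)$, $i\geq j\geq 1$, be independent real fractional Brownian motions, each with covariance
$$c_H(s,t):=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big).$$
The HfBm of dimension $d$ is the Hermitian matrix process $X^{(d)}$ determined by
$$X^{(d)}_t(i,i):=\frac{x_t(i,i)}{\sqrt d},\qquad X^{(d)}_t(i,j):=\frac{x_t(i,j)+\imath\,\tilde x_t(i,j)}{\sqrt{2d}}\quad(j<i).$$
Its entries form a centered Gaussian family with
\begin{equation}\label{cov}
\E\big[X^{(d)}_t(i,j)\,X^{(d)}_s(k,\ell)\big]=\frac1d\,c_H(s,t)\,\1_{i=\ell}\,\1_{j=k}.
\end{equation}

\smallskip

The joint moments of $X^{(d)}$ converge, as in Voiculescu's theorem \cite{voiculescu}, to those of the \emph{non-commutative fractional Brownian motion} (NC-fBm) $X^{(\infty)}$ of Nourdin and Taqqu \cite{nourdin-taqqu}; see also \cite{pardo} for the spectral measures of the real symmetric model. Integrals against $X^{(\infty)}$ were constructed by Biane and Speicher \cite{biane-speicher} for $H=\frac12$, and by Deya and Schott \cite{deya-schott} for the other values $H>\frac13$. The main theorem of Deya \cite[Propositions 3.7 and 3.9]{deya} states that, for $H\geq\frac12$ and all polynomials $P,Q$,
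\begin{equation}\label{goal}
\int_0^1P(X^{(d)}_u)\,\dd X^{(d)}_u\,Q(X^{(d)}_u)\ \xrightarrow{d\to\infty}\ \int_0^1P(X^{(\infty)}_u)\,\dd X^{(\infty)}_u\,Q(X^{(\infty)}_u)
\end{equation}
in the sense of mean tracial moments. When $H=\frac12$, this covers both the It\^o and the Stratonovich integrals.

The proof in \cite{deya} exchanges the limit in $d$ with the limit of a time discretization, by means of a bound that is uniform in the discretization. This bound comes from the genus expansion, the nonnegative correlation of the increments, and a comparison with scalar integrals. The Stratonovich case also uses the classical and the free Wong--Zakai theorems. As the correlations are negative when $H<\frac12$, the range $H\in(\frac13,\frac12)$ is left as a conjecture in \cite[Section 3.4]{deya}. In the Brownian case, Wei and Yin \cite{wei-yin} have recently obtained limit theorems for matrix stochastic differential equations, also through dimension-uniform estimates.

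\smallskip

We do two things here.

\smallskip

\noindent
$(i)$ We prove \eqref{goal} for $H\geq\frac12$ without exchanging limits (Theorem \ref{thm:main}). The $r$-th moment of a Riemann sum is a polynomial in $d^{-2}$, whose degree is bounded independently of the mesh and whose value at $0$ is the non-commutative moment. By Lagrange's formula, the moment in any dimension $d\leq\infty$ is therefore a fixed linear combination of the moments in dimensions $1,\dots,N$, where $N$ does not depend on the mesh. A finite linear identity survives when the mesh goes to zero, and \eqref{goal} follows with an error $O(d^{-2})$. Apart from the existence of the integrals, we only use elementary stochastic calculus, Gaussian integration by parts, and the equivalence of the $L^2$ and $L^4$ norms on Gaussian polynomials of bounded degree. No result of \cite{deya} is used.

\smallskip

\noindent
$(ii)$ Since signs play no role in this argument, it also applies to rough integrals. We obtain \eqref{goal} for $H\in(\frac14,\frac12)$, with both sides understood as limits along dyadic piecewise linear approximations (Theorem \ref{thm:rough}). This contains the conjecture.

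\smallskip

The polynomial dependence on $d^{-2}$ is classical \cite[Lecture 22]{nica-speicher}, and it is also the starting point of \cite{deya}. We derive it from the usual Schwinger--Dyson equations (see \cite{guionnet}), written for trace polynomials, a class familiar from \cite{cebron,dhk}. The idea of controlling such a polynomial by its values at integer dimensions is that of the \emph{polynomial method} of Chen, Garza-Vargas, Tropp and van Handel \cite{cgtv}, developed for Gaussian ensembles in \cite{cgv}. Those works need Markov-type inequalities because their degrees grow. Here the degree is fixed and Lagrange's formula is enough. Our contribution is to use this idea to remove the double limit from the integration problem.

\smallskip

Section \ref{sec:finite} collects what is needed in a fixed finite dimension. Section \ref{sec:limit} contains the interpolation argument and the two theorems.

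\smallskip

Throughout, $P$ and $Q$ are fixed nonzero polynomials with complex coefficients, and $m:=\deg P+\deg Q+1$. We write $\der g_{st}:=g_t-g_s$ and $t_i^n:=i2^{-n}$. For a random $(d\times d)$ matrix $A$ with integrable entries, we set\footnote{Numbering in \cite{deya} and \cite{deya-schott} refers to the arXiv versions. Formula (17) of \cite{deya} carries a second factor $1/d$. This is a misprint: the computations there use $\vp_d(\id)=1$, as we do.}
$$\tr_d(A):=\frac1d\sum_{i=1}^dA(i,i),\qquad\vp_d(A):=\E\big[\tr_d(A)\big].$$

\section{Integration in finite dimension}\label{sec:finite}

In this section $d<\infty$ is fixed and $H\geq\frac12$.

\subsection{Young and It\^o integrals}\label{subsec:riemann}

Let $I^{(d)}:=\int_0^1P(X^{(d)}_u)\,\dd X^{(d)}_u\,Q(X^{(d)}_u)$, understood entry by entry as a Young integral if $H>\frac12$ and as an It\^o integral if $H=\frac12$. It is the limit in probability of the Riemann sums
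\begin{equation}\label{riemann}
R^{(d)}_n:=\sum_{i=0}^{2^n-1}P\big(X^{(d)}_{t^n_i}\big)\,\der X^{(d)}_{t^n_it^n_{i+1}}\,Q\big(X^{(d)}_{t^n_i}\big).
\end{equation}
For $H>\frac12$ this is the definition of the Young integral, the paths being $\gamma$-H\"older for every $\gamma\in(\frac12,H)$. For $H=\frac12$ it holds because the integrands are continuous and adapted \cite[Proposition IV.2.13]{revuz-yor}.

When $H>\frac12$, the definition in \cite{deya} adds a L\'evy-area correction to each term of \eqref{riemann}. These $2^n$ corrections are almost surely $O(2^{-2n\gamma})$, uniformly in $i$, so the limit is the same.

\subsection{The Stratonovich correction}

For $H=\frac12$, let $J^{(d)}$ be the entrywise Stratonovich integral $\int_0^1P(X^{(d)}_u)(\circ\,\dd X^{(d)}_u)Q(X^{(d)}_u)$. If $P(x)=x^p$ and $Q(x)=x^q$, set
\begin{equation}\label{gamma}
\Gamma_d(X):=\sum_{a+b=p-1}\tr_d(X^b)\,X^{a+q}+\sum_{a+b=q-1}\tr_d(X^a)\,X^{p+b},
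\end{equation}
where $a,b\geq0$, and extend this definition bilinearly in $(P,Q)$. In the tensor notation of \cite{deya},
$$\Gamma_d(X)=(\id\times\tr_d\times\id)\big[\partial P(X)\otimes Q(X)+P(X)\otimes\partial Q(X)\big].$$
The next identity is formula (16) of \cite{deya}. We check it directly.

\begin{lemma}\label{lem:strato}
If $H=\frac12$, then almost surely
\begin{equation}\label{strato}
J^{(d)}=I^{(d)}+\frac12\int_0^1\Gamma_d\big(X^{(d)}_u\big)\,\dd u.
\end{equation}
\end{lemma}

\begin{proof}
Write $X=X^{(d)}$ and take $P(x)=x^p$, $Q(x)=x^q$. By the definition of the Stratonovich integral and the product rule,
$$J^{(d)}-I^{(d)}=\frac12\int_0^1\big\{\dd(X^p)\,\dd X\,X^q+X^p\,\dd X\,\dd(X^q)\big\},$$
where a product of two differentials denotes the entrywise covariation. Up to a term of finite variation, $\dd(X^p)=\sum_{a+b=p-1}X^a\,\dd X\,X^b$. By \eqref{cov}, $\dd X\,A\,\dd X=\tr_d(A)\,\id\,\dd u$. Substituting these two rules gives \eqref{gamma}.
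\end{proof}

\subsection{Limits of Gaussian polynomials}

The following standard fact lets us take expectations in the above approximations. By a \emph{Gaussian polynomial} we mean a complex polynomial in finitely many members of a fixed centered Gaussian family.

\begin{lemma}\label{lem:gauss}
If Gaussian polynomials $Z_n$ of degree at most $M$ converge in probability, then they converge in $L^2$.
\end{lemma}

\begin{proof}
There is a constant $C_M$ such that $\|Z\|_{L^4}\leq C_M\|Z\|_{L^2}$ for every Gaussian polynomial $Z$ of degree at most $M$ \cite[Theorem 5.10]{janson}. For $Z=Z_n-Z_{n'}$ and $\varepsilon>0$, the Cauchy--Schwarz inequality then gives
$$\E|Z|^2\leq\varepsilon^2+C_M^2\,\PP(|Z|>\varepsilon)^{1/2}\,\E|Z|^2.$$
Hence $\E|Z|^2\leq2\varepsilon^2$ for $n,n'$ large enough.
\end{proof}

The lemma also applies to the powers of $Z_n$, so the limit has moments of all orders.

\section{From finite to infinite dimension}\label{sec:limit}

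We first recall the limit objects. Let $\ca$ be a unital $C^*$-algebra with a faithful tracial state $\vp_\infty$.

\begin{definition}
An NC-fBm of Hurst index $H$ is a family $(X^{(\infty)}_t)_{t\geq0}$ of self-adjoint elements of $\ca$ such that
\begin{equation}\label{wick}
\vp_\infty\big(X^{(\infty)}_{t_1}\cdots X^{(\infty)}_{t_r}\big)=\sum_{\pi\in NC_2(r)}\ \prod_{\{p,q\}\in\pi}c_H(t_p,t_q)
\end{equation}
for all $r\geq1$ and $t_1,\dots,t_r\geq0$. Here $NC_2(r)$ is the set of non-crossing pairings of $\{1,\dots,r\}$, which is empty for odd $r$.
\end{definition}

The increments are semicircular, so $\|\der X^{(\infty)}_{st}\|=2|t-s|^H$ and the path is norm continuous. We treat $\infty$ as one more value of $d$, with the conventions
$$\tr_\infty:=\vp_\infty,\qquad\infty^{-2}:=0.$$
Formulas \eqref{riemann} and \eqref{gamma} then make sense for $d=\infty$. For $H\geq\frac12$, the sums $R^{(\infty)}_n$ converge in norm, and their limit is by definition the integral $I^{(\infty)}$ on the right of \eqref{goal} \cite[Propositions 2.5 and 2.6]{deya-schott}. For $H=\frac12$, the Stratonovich integral $J^{(\infty)}$ is defined, in \cite{deya-schott} and in \cite{deya}, by formula \eqref{strato} with $d=\infty$.

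\subsection{Interpolation in the dimension}

Consider words, possibly empty, in formal letters $\sx_t$, $t\geq0$. A \emph{trace polynomial of degree at most $M$} is a finite complex linear combination $F$ of expressions
$$w_0\,\tr(w_1)\cdots\tr(w_k),\qquad k\geq0,$$
where the words $w_0,\dots,w_k$ have at most $M$ letters in total. For $1\leq d\leq\infty$, we obtain $F^{(d)}$ by replacing $\sx_t$ with $X^{(d)}_t$ and $\tr$ with $\tr_d$. Products and adjoints of trace polynomials are defined so as to commute with these evaluations. Degrees add under products.

For $1\leq k\leq N$, let
$$L_{N,k}(z):=\prod_{\substack{1\leq j\leq N\\ j\neq k}}\frac{z-j^{-2}}{k^{-2}-j^{-2}}$$
be the Lagrange polynomials for the nodes $1,2^{-2},\dots,N^{-2}$.

\begin{lemma}\label{lem:interp}
Let $H\in(0,1)$, let $F$ be a trace polynomial of degree at most $M$, and let $N>M/2$ be an integer. Then
\begin{equation}\label{interp}
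\vp_d\big(F^{(d)}\big)=\sum_{k=1}^NL_{N,k}(d^{-2})\,\vp_k\big(F^{(k)}\big)\qquad\text{for all }1\leq d\leq\infty.
\end{equation}
\end{lemma}

\begin{proof}
For words $v_1,\dots,v_h$, set
$$\mu_d(v_1,\dots,v_h):=\E\big[\tr_d(v_1^{(d)})\cdots\tr_d(v_h^{(d)})\big],$$
where the expectation is void if $d=\infty$. By linearity and Lagrange's formula, it suffices to show that on $\{1,2,\dots,\infty\}$ this is a polynomial in $d^{-2}$, of degree at most half the total number of letters.

We claim that, for all $1\leq d\leq\infty$,
\begin{equation}\label{loop}
\begin{split}
\mu_d(\sx_tw,v_1,\dots,v_h)={}&\sum_{w=a\sx_sb}c_H(s,t)\,\mu_d(a,b,v_1,\dots,v_h)\\
&+\frac1{d^2}\sum_{e=1}^h\ \sum_{v_e=a\sx_sb}c_H(s,t)\,\mu_d\big(wba,(v_f)_{f\neq e}\big).
\end{split}
\end{equation}
A sum over $w=a\sx_sb$ has one term for each position in $w$, with $\sx_s$ the letter in that position.

For $d=\infty$, the second line vanishes, and the first is \eqref{wick} with the non-crossing pairings sorted according to the partner of the first letter.

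For $d<\infty$, expand the traces in entries and use Gaussian integration by parts,
$$\E[ZZ_1\cdots Z_n]=\sum_{j=1}^n\E[ZZ_j]\,\E\Big[\prod_{i\neq j}Z_i\Big],$$
taking for $Z$ the entry that comes from the first letter $\sx_t$. By \eqref{cov}, any matrices $A,B$ satisfy
\begin{align*}
\frac1d\sum_{i,j,k,\ell}\E\big[X^{(d)}_t(i,j)X^{(d)}_s(k,\ell)\big]A(j,k)B(\ell,i)&=c_H(s,t)\,\tr_d(A)\,\tr_d(B),\\
\frac1{d^2}\sum_{i,j,k,\ell}\E\big[X^{(d)}_t(i,j)X^{(d)}_s(k,\ell)\big]A(j,i)B(\ell,k)&=\frac{c_H(s,t)}{d^2}\,\tr_d(AB).
\end{align*}
The first identity, with $(A,B)=(a^{(d)},b^{(d)})$, gives the contribution of a letter of $w=a\sx_sb$. The second, with $(A,B)=(w^{(d)},(ba)^{(d)})$, gives the contribution of a letter of $v_e=a\sx_sb$. This proves \eqref{loop}.

We conclude by induction on the number of letters. If there is none, then $\mu_d=1$. Otherwise, as $\mu_d$ is symmetric in its arguments, we may apply \eqref{loop}. Each term on its right-hand side has two letters fewer and at most one extra factor $d^{-2}$.
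\end{proof}

The point of \eqref{interp} is that its coefficients depend on $F$ only through a bound on the degree. The number of times $t$ that occur in $F$ is irrelevant, so the identity passes to limits.

\begin{proposition}\label{prop:transfer}
Let $H\in(0,1)$, and let $(F_n)$ be trace polynomials of degree at most $M$. Assume that, for each $1\leq d\leq\infty$, the sequence $F^{(d)}_n$ converges to some $Y^{(d)}$, in probability if $d<\infty$ and in norm if $d=\infty$. Then, for all integers $r\geq1$ and $N>Mr/2$,
\begin{equation}\label{transfer}
\vp_d\big((Y^{(d)})^r\big)=\sum_{k=1}^NL_{N,k}(d^{-2})\,\vp_k\big((Y^{(k)})^r\big)\qquad\text{for all }1\leq d\leq\infty.
\end{equation}
\end{proposition}

\begin{proof}
For each fixed $d$, we have $\vp_d((F_n^{(d)})^r)\to\vp_d((Y^{(d)})^r)$ as $n\to\infty$. If $d=\infty$, this follows from norm convergence. If $d<\infty$, it follows from Lemma \ref{lem:gauss}, applied to the Gaussian polynomials $\tr_d((F^{(d)}_n)^r)$ of degree at most $Mr$. Now write \eqref{interp} for $F=F_n^r$ and let $n\to\infty$.
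\end{proof}

\subsection{Convergence of the integral in the Young and Brownian cases}

The following statement contains Propositions 3.7 and 3.9 of \cite{deya}.

\begin{theorem}\label{thm:main}
Let $P,Q$ be polynomials. Assume either that $H\geq\frac12$ and $Y^{(d)}=I^{(d)}$ (the Young or It\^o integral), or that $H=\frac12$ and $Y^{(d)}=J^{(d)}$ (the Stratonovich integral). Then, for every $r\geq1$, there is a polynomial $\Phi_r$ such that $\vp_d((Y^{(d)})^r)=\Phi_r(d^{-2})$ for all $1\leq d\leq\infty$. In particular,
$$\vp_d\big((Y^{(d)})^r\big)=\vp_\infty\big((Y^{(\infty)})^r\big)+O(d^{-2})\qquad\text{as }d\to\infty.$$
\end{theorem}

\begin{proof}
It suffices to exhibit a sequence $(F_n)$ as in Proposition \ref{prop:transfer}, since the right-hand side of \eqref{transfer} is a polynomial in $d^{-2}$. For the Young and It\^o integrals take $F^{(d)}_n:=R^{(d)}_n$. For the Stratonovich integral take
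$$F^{(d)}_n:=R^{(d)}_n+2^{-n-1}\sum_{i=0}^{2^n-1}\Gamma_d\big(X^{(d)}_{t^n_i}\big).$$
By \eqref{riemann} and \eqref{gamma}, each formula is the evaluation of a single trace polynomial $F_n$ of degree at most $m$.

For every $d\leq\infty$, the sums $R^{(d)}_n$ converge to $I^{(d)}$ in the required sense. The additional sum converges to $\frac12\int_0^1\Gamma_d(X^{(d)}_u)\,\dd u$ because the path $X^{(d)}$ is continuous. By \eqref{strato}, the second sequence thus converges to $J^{(d)}$.
\end{proof}

\begin{remark}
The argument of \cite{deya} can be read as controlling all the coefficients of a polynomial in $d^{-2}$ by its value at the single node $d=1$, which requires these coefficients to have a common sign. With $N$ nodes, no sign condition is needed.
\end{remark}

\begin{remark}\label{rk:joint}
The families $(Y^{(d)})_{d\leq\infty}$ that satisfy the hypothesis of Proposition \ref{prop:transfer} for some $M$ are stable under linear combinations, products, adjoints, and the map $Y^{(d)}\mapsto\tr_d(Y^{(d)})\,\id$. The theorem therefore extends to the joint $*$-moments of several integrals and of the variables $X^{(d)}_t$. Moreover, we may apply the proposition to the family
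$$\big|\tr_d\big((Y^{(d)})^r\big)-\vp_\infty\big((Y^{(\infty)})^r\big)\big|^2\,\id,$$
which vanishes at $d=\infty$. Its mean trace is then $O(d^{-2})$, hence summable in $d$. So $\tr_d((Y^{(d)})^r)\to\vp_\infty((Y^{(\infty)})^r)$ almost surely.
\end{remark}

\subsection{Extension of the convergence result to $H\in(\frac14,\frac12)$}

Assume now that $H\in(\frac14,\frac12)$. For $1\leq d\leq\infty$, let $X^{(d,n)}$ be the piecewise linear path that agrees with $X^{(d)}$ at the times $t^n_i$. With $\Delta_i:=\der X^{(d)}_{t^n_it^n_{i+1}}$, set
\begin{align*}
W^{(d)}_n&:=\int_0^1P(X^{(d,n)}_u)\,\dd X^{(d,n)}_u\,Q(X^{(d,n)}_u)\\
&\phantom{:}=\sum_{i=0}^{2^n-1}\int_0^1P\big(X^{(d)}_{t^n_i}+\theta\Delta_i\big)\,\Delta_i\,Q\big(X^{(d)}_{t^n_i}+\theta\Delta_i\big)\,\dd\theta.
\end{align*}
Integrating in $\theta$ shows that $W^{(d)}_n$ is the evaluation of a polynomial $W_n$ in the letters $\sx_t$, of degree at most $m$. We use two further known results.

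\smallskip

\noindent
(a) \emph{Rough integration in finite dimension.} Let $d<\infty$ and $\rho\in(1/H,4)$. The iterated integrals of $X^{(d,n)}$ of order at most three converge almost surely, in $\rho$-variation, to the canonical geometric rough path above $X^{(d)}$ \cite[Theorem 2]{coutin-qian}. The integral of a smooth one-form with bounded derivatives is a continuous function of the geometric rough path \cite[Section 10.6]{friz-victoir}. Apply this to $f(x)h:=P(x)hQ(x)$, cut off outside a ball that contains the paths. It follows that $W^{(d)}_n$ converges almost surely to the rough integral of $f$, which we denote by $I^{(d)}$.

If $H>\frac13$, one can take $\rho<3$. Then $I^{(d)}$ is the limit of the Riemann sums of $f$ corrected by $Df$ and the canonical L\'evy area. These are the sums that define the integral in \cite[Section 2]{deya}, written in coordinates.

\smallskip

\noindent
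(b) \emph{The Haagerup--Bo\.zejko inequality.} The operator norm of a multiple Wigner integral of order $j$ is at most $j+1$ times its $L^2$ norm \cite[Theorem 5.3.4]{biane-speicher}. Finitely many of the variables $X^{(\infty)}_t$ have the same joint moments as a family of Wigner integrals of order one, and moments determine norms because the trace is faithful. In that representation, a polynomial $D$ of degree at most $m$ in these variables is an orthogonal sum of multiple integrals of orders $0,\dots,m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{haagerup}
\|D\|\leq(m+1)^{3/2}\,\vp_\infty(D^*D)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:rough}
Let $H\in(\frac14,\frac12)$ and let $P,Q$ be polynomials. Then $W^{(\infty)}_n$ converges in norm to an element $I^{(\infty)}$ of $\ca$. For every $r\geq1$, the map $d\mapsto\vp_d((I^{(d)})^r)$ is a polynomial in $d^{-2}$ on $\{1,2,\dots,\infty\}$. In particular,
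$$\vp_d\big((I^{(d)})^r\big)=\vp_\infty\big((I^{(\infty)})^r\big)+O(d^{-2})\qquad\text{as }d\to\infty.$$
\end{theorem}

\begin{proof}
Let $D:=W_n-W_{n'}$. Formula \eqref{interp}, with $F=D^*D$ and $d=\infty$, reads
$$\vp_\infty\big((D^*D)^{(\infty)}\big)=\sum_{k=1}^{m+1}L_{m+1,k}(0)\,\frac1k\sum_{i,j=1}^k\E\big|D^{(k)}(i,j)\big|^2.$$
By (a) and Lemma \ref{lem:gauss}, the right-hand side tends to $0$ as $n,n'\to\infty$. By \eqref{haagerup}, the sequence $W^{(\infty)}_n$ is therefore Cauchy in norm. Proposition \ref{prop:transfer}, applied to $F_n=W_n$, gives the remaining assertions.
\end{proof}

For $H\in(\frac13,\frac12)$, the rough integral of Deya and Schott is also the limit of $W^{(\infty)}_n$ \cite[Proposition 2.9]{deya-schott}, so it coincides with $I^{(\infty)}$. Theorem \ref{thm:rough} thus proves the conjecture of \cite[Section 3.4]{deya}. In this range, that result of Deya and Schott can replace (b) and the first part of the proof.

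For $H\in(\frac14,\frac13]$, we take the limit of $W^{(\infty)}_n$ as the definition of the integral. The threshold $\frac14$ is the one at which the non-commutative L\'evy area approximations stop converging \cite[Proposition 2.11]{deya-schott}. A Skorohod-type integral for $H>\frac14$ is constructed in \cite{deya-schott-2}.

\end{document}
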